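# Dynamic-Threshold Algorithms on Arbitrary Data: Resets, Random Order, and Sharp Expected Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Condat's algorithm for simplex projection and its weighted version, DTA, are quadratic in the worst case but appear linear in practice. We explain this without any distributional assumption on the vector being projected. Let the data be arbitrary, with bounded weight ratio, and randomly perturb only the radius, by a relative amount of fixed size. The largest expected running time of DTA is then $\Theta(n\log\log n)$ in random scanning order and $\Theta(n\log n/\log\log n)$ in the worst order. Without the reset step, both remain $\Theta(n^2)$. We also determine the exact order of dependence on the size of the perturbation. The main tool is a supermartingale that controls the forward scan on every input. For a fixed radius, DTA takes linear expected time on i.i.d. data with any bounded density, but it is superlinear on uniform data with dense solutions. Finally, no choice of scanning order, restarts or randomization avoids the quadratic worst case if the data are accessed only through the tests that DTA uses.

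## 1 Introduction

We study the running time of dynamic-threshold methods for the continuous quadratic knapsack problem

$$
\min_{x\in\mathbb R^n}\ \sum_{i=1}^n w_ix_i^2\qquad\text{s.t.}\qquad \sum_{i=1}^n w_ix_i=c,\quad x\le b, \tag{P}
$$

where $w\in\mathbb R^n_{++}$ and the *radius* $D=\sum_i w_ib_i-c$ is positive. After rescaling $w$ and $c$, we assume $1\le w_i\le\xi$.

### 1.1 Applications

**Projection onto the simplex.** For unit weights, $b-x^*$ is the Euclidean projection of $b$ onto $\{z\ge0:\sum_i z_i=D\}$. Projection onto an $\ell_1$ ball reduces to this case [3].

**Allocation models.** General weights cover minimum variance allocation and the continuous relaxation of sensor placement [7].

### 1.2 Related Work

Median selection solves (P) in linear time [2], but simpler threshold iterations are usually faster. These include Michelot's method [8], the semismooth Newton method [4], and Condat's algorithm [3], which is a standard choice for the simplex. Secchin and Silva [10] recently combined Condat's forward scan with Newton steps.

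Liu, Xie and Yang [7] extended Condat's algorithm to (P) under the name DTA and introduced a variant without resets, NDTA. They showed that both have quadratic worst cases, and they gave instances on which only DTA is linear. They also proved that a long run of passes with few deletions requires super-exponentially small gaps in the data. Their complexity table leaves the expected complexity of both methods blank.

The closest average-case result that we know is due to Dai and Chen [5]. It gives linear expected time for the methods of Michelot and Condat when the entries are i.i.d. uniform and the radius is fixed. That model produces very sparse solutions, and the result does not distinguish the two methods. Two questions remain:

- Is DTA provably fast on arbitrary data, apart from exceptional radii?
- Is the reset responsible for this, and could a different reset rule remove the exceptions?

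Our analysis uses several known ideas. The perturbation model is a one-parameter form of smoothed analysis [11]. Inequality (5) is a Gauss–Seidel version of an inequality from Radzik's analysis of Newton's method [9], and the $\log\log n$ term reflects the classical quadratic convergence of that method. Lemma 1(i) is the Hardy–Littlewood maximal inequality. The instances in Section 5.3 are modeled on the hidden-permutation LeadingOnes problem [1, 6].

### 1.3 Our Contributions

Let $T$ be the number of times the algorithm examines an index. In exact arithmetic, the running time is $\Theta(T)$. Put

$$
\ell(x)=\log_2\log_2(2x),\qquad \Lambda(x)=\frac{\ln x}{\ln\ln x}\ \ (x\ge16),\qquad \Lambda(x)=\Lambda(16)\ \ (x<16).
$$

We regard $\xi$ as fixed.

**(i)** We bound the cost of DTA on every instance (Theorem 3). In uniformly random scanning order,

$$
\mathbb E\,T\le k\,\ell(k)+O\bigl(n\Lambda(\kappa)\bigr).
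$$

Here $k$ is the number of variables below their bounds at the optimum, and $\kappa$ measures how nearly strict complementarity fails. The range of the data does not enter.

**(ii)** We determine the complexity when $D$ is uniform on $[D_0,(1+\sigma)D_0]$, for every $0<\sigma\le1$ (Theorem 5). The supremum of $\mathbb E\,T$ over $w$, $b$ and $D_0$ is given in Table 1.

*Table 1. Expected complexity on worst-case data with a perturbed radius.*

| Algorithm | Worst scanning order | Random scanning order |
|---|---|---|
| DTA | $\Theta(n\min\{n,\Lambda(n/\sigma)\})$ | $\Theta(n\min\{n,\ell(n)+\Lambda(1/\sigma)\})$ |
| NDTA, Michelot | $\Theta(n^2)$ | $\Theta(n^2)$ |

**(iii)** We obtain average-case bounds without perturbing $D$. For a fixed radius, DTA is linear in expectation on i.i.d. data with any bounded density, whatever its tails (Corollary 2). For uniform data on $[0,1]$, unit weights and $D=dn$ with $0<d<1/2$, its expected cost is $\sqrt{2d}\,n\log_2\log_2n+O(n)$ (Corollary 3).

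**(iv)** We prove an $\Omega(n^2)$ worst-case lower bound for every randomized algorithm that uses only threshold tests and reset tests, even if it may choose arbitrary active sets (Theorem 6).

### 1.4 Organization of the Paper

Section 2 introduces $\kappa$. Section 3 recalls the algorithms and bounds the cost of removal. Section 4 analyzes the reset and proves the main upper bound. Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Basic Properties of Problem (P)

Let

$$
F(\tau)=\sum_{i=1}^n w_i(b_i-\tau)_+ .
$$

The solution of (P) is $x_i^*=\min\{b_i,\tau^*\}$, where $\tau^*$ is the unique root of $F(\tau)=D$ [7, Section 2]. Put $S^*=\{i:b_i>\tau^*\}$ and $k=|S^*|\ge1$.

For a nonempty set $S$, write $w(S)=\sum_{i\in S}w_i$, and define $\tau(S)$ by $\sum_{i\in S}w_i(b_i-\tau(S))=D$. Comparing this equation with $F(\tau^*)=D$ gives

$$
\tau^*-\tau(S)=\frac1{w(S)}\sum_{i\in S\triangle S^*}w_i\,|b_i-\tau^*| . \tag{1}
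$$

As the radius grows, index $i$ enters $S^*$ when $D$ passes $F(b_i)$. We measure how densely these values lie just above $D$ by

$$
\kappa=\sup_{r>0}\frac{\bigl|\{i:\ D\le F(b_i)\le(1+r)D\}\bigr|}{rn}. \tag{2}
$$

This number does not depend on the scanning order. It is infinite exactly when some $b_i$ equals $\tau^*$. Write $\ln^+x=\max\{\ln x,0\}$.

**Lemma 1.**

*(i) Fix $w$ and $b$, and let $D$ be uniform on $[D_0,(1+\sigma)D_0]$, where $0<\sigma\le1$. Then $\Pr(\kappa>u)\le4/(\sigma u)$ for all $u>0$. Consequently, $\mathbb E\ln^+\kappa\le\ln(4/\sigma)+1$.*

*(ii) Fix $D$. Suppose that, given $w$, the $b_i$ are independent with densities at most $\phi$. Let $G=\min\{D,\,b_{\max}-b_{\min}\}$. Then $\mathbb E\ln^+\kappa\le\ln(1+\phi\,\mathbb EG)+O(1)$.*

*Proof.* (i) If $\kappa>u$, then $D$ lies in an open interval $I$ that contains more than $un|I|/(2D_0)$ of the $n$ numbers $F(b_i)$. Any compact subset of the union of all such intervals is covered by finitely many of them, with no point covered more than twice. These have total length at most $4D_0/u$. This proves the tail bound, and integration gives the bound on the expectation.

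(ii) Let

$$
Z=\sup_{y>0}\frac{|\{i:\ \tau^*-y\le b_i\le\tau^*\}|}{\phi ny}.
$$

If $Z>u$, then for some $1\le r<n$ there is a set $I$ of $r$ indices whose values lie in $[\tau^*-r/(u\phi n),\tau^*]$. Deleting these indices does not change the root of $F=D$. For a fixed $I$, the root after deletion is independent of $(b_i)_{i\in I}$, given $w$. Hence, for $u\ge2e$,

$$
\Pr(Z>u)\le\sum_{r\ge1}\binom nr\Bigl(\frac r{un}\Bigr)^r\le\sum_{r\ge1}\Bigl(\frac eu\Bigr)^r\le\frac{2e}u .
$$

Thus $\mathbb E\ln^+Z=O(1)$.

For $b_i\le\tau^*$ we have $F(b_i)-D\ge w(S^*)(\tau^*-b_i)$, so $\kappa\le Z\phi D/w(S^*)$. The ratio $D/w(S^*)$ is at most $D$. It is also the weighted mean of $b_i-\tau^*$ over $S^*$, which is at most $b_{\max}-b_{\min}$ when $\kappa>0$, because then $b_{\min}\le\tau^*$. Therefore $\kappa\le Z\phi G$, and Jensen's inequality finishes the proof. ∎

## 3 Dynamic-Threshold Algorithm

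We recall DTA from [3, 7]. Put $\rho_i=\tau(\{i\})=b_i-D/w_i$. The algorithm maintains $\tau=\tau(S)$, at constant cost per change of $S$.

> **Algorithm 1 (DTA).**
>
> 1. Set $S=\{1\}$ and $J=\emptyset$.
> 2. For $i=2,\dots,n$, skip $i$ if $b_i\le\tau$. Otherwise *accept* $i$:
>    - if $\tau(S\cup\{i\})>\rho_i$, add $i$ to $S$;
>    - if not, *reset*: move $S$ into $J$ and set $S=\{i\}$.
> 3. For each $j\in J$, add $j$ to $S$ if $b_j>\tau$.
> 4. Pass through $S$, removing each $i$ with $b_i\le\tau$. Repeat until a pass removes nothing.
> 5. Return $x_i^*=\min\{b_i,\tau\}$.

NDTA adds every accepted index and never resets. Michelot's method starts from $S=\{1,\dots,n\}$ and updates $\tau$ only at the end of each pass. *Random order* means that the pairs $(w_i,b_i)$ are permuted uniformly at random before Step 1. As in the examples of [7], our lower bounds for DTA and NDTA assume that Step 4 scans $S$ in insertion order. The upper bounds allow any orders in Steps 3 and 4.

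Let $S_t$ and $\tau_t$ be the active set and threshold at the start of removal pass $t\ge1$. Define

$$
A_t=\{i:b_i>\tau_t\},\qquad a_t=|A_t|,\qquad W_t=w(A_t),\qquad h_t=F(\tau_t)-D\ge0 .
$$

The threshold never decreases [7, Section 3], and every index outside $S_t$ has failed a test $b_i>\tau$. Hence all three methods satisfy

$$
S^*\subseteq A_{t+1}\subseteq S_{t+1}\subseteq A_t\subseteq S_t . \tag{3}
$$

We need two facts about the reset. First, inspection of Steps 1 and 2 shows that in DTA

$$
\tau\ge b_i-D/w_i\quad\text{at all times after index } i \text{ has been scanned.} \tag{4}
$$

Second, $\tau(S\cup\{i\})$ is a strict convex combination of $\rho_i$ and the weighted mean of $b$ over $S$. A reset therefore requires this mean to be at most $\rho_i$. In particular, no reset occurs if $D>\xi(b_{\max}-b_{\min})$.

The forward scan will enter our bound on the cost of removal only through the quantity

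$$
H=\frac{a_1}{n}\,\ln\Bigl(1+\frac{h_1}{D}\Bigr).
$$

**Theorem 1.** *For each of the three methods, every instance, and every $L\ge2$,*

$$
T\le k\,\ell(k)+n\,\frac{\ln^+\kappa+H}{\ln L}+CLn\ln(2\xi),
$$

*where $C$ is an absolute constant.*

*Proof.* Assume $\kappa<\infty$. Steps 1–3 and the first removal pass cost at most $3n$. Pass $t+1$ costs at most $a_t$. If $a_t=k$, then pass $t$ or pass $t+1$ is the last one. Thus

$$
T\le4n+\sum_{t:\,a_t>k}a_t ,
$$

and we consider only passes with $a_t>k$.

By (3), the indices of $A_t\setminus S_{t+1}$ have $b_i\le\tau_{t+1}$. Hence $\sum_{i\in A_t}w_i(b_i-\tau_{t+1})\le D$, that is, $h_t\le W_t(\tau_{t+1}-\tau_t)$. The definition of $F$ gives $h_t-h_{t+1}\ge W_{t+1}(\tau_{t+1}-\tau_t)$. Therefore

$$
h_{t+1}\le h_t\Bigl(1-\frac{W_{t+1}}{W_t}\Bigr). \tag{5}
$$

Set $y_t=\kappa nh_t/D$. Every $i\in A_t\setminus S^*$ satisfies $D\le F(b_i)\le D+h_t$, so (2) gives

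$$
a_t-k\le y_t. \tag{6}
$$

*The final phase.* Suppose that some pass has $a_t\ge3\xi y_t$, and let $s$ be the first such pass. Put $u_t=\xi y_t/k$. By (6), $k\ge2\xi y_s$, so $u_s\le1/2$. Moreover,

$$
1-\frac{W_{t+1}}{W_t}\le\frac{\xi(a_t-k)}k\le u_t,
$$

so (5) gives $u_{t+1}\le u_t^2$. It follows that $a_{s+j}-k\le k\,2^{-2^j}$. At most $\ell(k)+1$ values of $j\ge0$ can have $a_{s+j}>k$, and together they contribute at most $k\ell(k)+2k$.

*The earlier passes.* All other passes have $a_t<3\xi y_t$. We divide them into two classes and number the passes of each class by $j=0,1,\dots$.

The first class consists of the passes with $W_{t+1}\le(1-1/L)W_t$. Since $a_t\le W_t$, its $j$th pass has $a_t\le n\min\{1,\xi(1-1/L)^j\}$. This class contributes at most $n(L\ln\xi+L+1)$.

In the second class, (5) gives $y_{t+1}\le y_t/L$. Its $j$th pass has $a_t\le\min\{a_1,3\xi y_1L^{-j}\}$, so this class contributes at most

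$$
3a_1+\frac{a_1\ln^+(3\xi y_1/a_1)}{\ln L}.
$$

Finally,

$$
a_1\ln^+\frac{3\xi y_1}{a_1}\le n\ln(3\xi)+n\ln^+\kappa+a_1\ln\frac n{a_1}+nH,
$$

and $a_1\ln(n/a_1)\le n$. Adding the contributions proves the theorem. ∎

## 4 Analysis of the Reset Mechanism

### 4.1 The Residual after the Forward Scan

We now show that the reset bounds $H$ independently of $b$ and $D$.

**Theorem 2.** *Run DTA on an arbitrary instance. In every scanning order, $H\le\ln n$. In random order,*

$$
\mathbb E\bigl[h_1\mathbf 1\{a_1\ge m\}\bigr]\le2\xi^2\Bigl(\frac nm\Bigr)^2D\qquad(1\le m\le n), \tag{7}
$$

*and consequently $\mathbb E H\le2+\ln(3\xi^2)$.*

*Proof.* By (4), every term of $F(\tau_1)$ is at most $D$. Hence $H\le\ln n$.

To prove (7), fix $m$ indices with the largest values $b_i$ and call them *high*. Let $\theta$ be the smallest of their values. The event $\{a_1\ge m\}$ equals $\{\tau_1<\theta\}$. Put $d_i=(\theta-b_i)_+$. On this event, the inclusion $A_1\subseteq S_1$ gives

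$$
h_1=\sum_{i\in S_1}w_i(\tau_1-b_i)_+\le\sum_{i\in S_1}w_id_i. \tag{8}
$$

Let $s$ be the position of the first high index. Then $\mathbb E s=(n+1)/(m+1)\le n/m$. In the next two parts of the proof, all statements about DTA are made on the event $\{\tau_1<\theta\}$, where its threshold stays below $\theta$ throughout Steps 1–3.

*The first $s$ positions.* Let $i$ be the first high index, and let $(S',\tau')$ be the state just after it is scanned. Then $i\in S'$. By (4), $\theta-\tau'\le D$ and $w_i(b_i-\theta)\le D$. All other members of $S'$ have value at most $\theta$, so

$$
\sum_{j\in S'}w_jd_j=w(S')(\theta-\tau')-D+w_i(b_i-\theta)\le w(S')D .
$$

Any other index $j$ in the first $s$ positions can enter $S_1$ only in Step 3. In that case $b_j>\tau'$, so $d_j\le D$. Hence the first $s$ positions contribute at most $\xi sD$ to the right side of (8).

*A comparison process.* Set $v_i=1$ for high indices and $v_i=w_i$ for the others. We define a process without resets, whose state consists of a weight $V$, a gap $g$, and their product $P=Vg$. It starts from $V=\xi s$ and $g=D$ and reads the indices after position $s$. It accepts $i$ if $d_i<g$, and then updates

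$$
V\leftarrow V+v_i,\qquad P\leftarrow P+v_id_i,\qquad g\leftarrow P/V .
$$

In terms of the old state, the new gap is

$$
\Phi_i(P,g)=\frac{P+v_id_i}{P/g+v_i}=d_i+\frac{g-d_i}{1+v_ig/P}.
$$

For $g>d_i$, this number lies in $(d_i,g)$ and is increasing in both $P$ and $g$.

For DTA, put $\hat g=\theta-\tau>0$ and $\hat P=w(S)\hat g$. We claim that, from position $s$ to the end of Step 2,

$$
\hat g\le g\qquad\text{and}\qquad\hat P\le P. \tag{9}
$$

This holds at position $s$. If DTA skips the next index $i$, then $d_i\ge\hat g$. The new value of $g$ is at least $\min\{g,d_i\}$ and $P$ does not decrease, so (9) persists.

If DTA accepts $i$, then $d_i<\hat g\le g$, so the comparison process accepts $i$ too. Adding $i$ to $S$ changes $\hat P$ by $w_i(\theta-b_i)\le v_id_i$ and increases $w(S)$ by $w_i\ge v_i$. The resulting gap is therefore at most $\Phi_i(\hat P,\hat g)\le\Phi_i(P,g)$. Compared with this addition, a reset produces a smaller weight and a threshold at least as large, so it can only lower $\hat g$ and $\hat P$. This proves (9).

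Every member of $S_1$ after position $s$ was accepted by DTA, and hence by the comparison process. Also $w_id_i=v_id_i$ for all $i$, and $P$ starts at $\xi sD$. Thus (8) yields

$$
h_1\mathbf 1\{a_1\ge m\}\le P_{\rm end}, \tag{10}
$$

where $P_{\rm end}$ is the final value of $P$.

*A supermartingale.* We now condition only on the indices up to and including the first high one. The other $n-s$ indices arrive in uniformly random order, and $m-1$ of them are high. Add one dummy high index with $v=1$ and $d=0$. Order this enlarged pool uniformly at random, and run the comparison process on all of it except the last item.

The last item is high with probability $m/(n-s+1)\ge m/n$. The process cannot distinguish high items from one another. Conditionally on the last item being high, the final value of $P$ therefore has the law of $P_{\rm end}$.

Let $R$ be the set of unread items. For $j\in R$, put $z_j=(g-d_j)_+$, and define

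$$
\psi_j=v_j\bigl(Vz_j+\xi D\,\mathbf 1\{z_j>0\}\bigr),\qquad \Psi=\frac1{|R|}\sum_{j\in R}\psi_j .
$$

Let $\Delta_{ij}$ be the change in $\psi_j$ when item $i\ne j$ is read next. It is zero if $z_i=0$ or $z_j=0$. If both are positive, the new value of $V(g-d_j)$ is

$$
Vz_j+v_i(z_j-z_i).
$$

When this value is positive, $\Delta_{ij}=v_iv_j(z_j-z_i)$. Otherwise $\psi_j$ drops to zero. Since $v_iz_i\le\xi g\le\xi D$, we then have $\Delta_{ij}\le-v_j\xi D\le-v_iv_jz_i$. In all cases,

$$
\Delta_{ij}\le v_iv_j(z_j-z_i)\,\mathbf 1\{z_i>0,\ z_j>0\}.
$$

The right side is antisymmetric in $i$ and $j$, so $\sum_{i\ne j}\Delta_{ij}\le0$. The conditional expectation of the next value of $\Psi$ is therefore

$$
\frac1{|R|(|R|-1)}\sum_{i\in R}\ \sum_{j\in R\setminus\{i\}}(\psi_j+\Delta_{ij})\le\Psi .
$$

Thus $\Psi$ is a nonnegative supermartingale. Initially, $\Psi\le\xi(\xi sD+\xi D)\le2\xi^2sD$. At the end, $\Psi\ge Vg=P$ if the remaining item is high. Hence the conditional expectation of $P_{\rm end}$ is at most $2\xi^2sDn/m$. Averaging over $s$ and using (10) proves (7).

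Finally, $nH=\sum_{m=1}^n\ln\bigl(1+h_1\mathbf 1\{a_1\ge m\}/D\bigr)$. By Jensen's inequality and $n^n/n!\le e^n$,

$$
n\,\mathbb EH\le\sum_{m=1}^n\ln\frac{3\xi^2n^2}{m^2}\le n\ln(3\xi^2)+2n .\qquad∎
$$

### 4.2 Complexity Analysis

**Theorem 3.** *On every instance of (P), DTA satisfies*

$$
T=O\bigl(n\Lambda(n+\kappa)\bigr)\quad\text{in every scanning order,}
$$

$$
\mathbb E\,T\le k\,\ell(k)+O\bigl(n\Lambda(\kappa)\bigr)\quad\text{in random order.}
$$

*The implied constants are at most an absolute constant times $\ln(2\xi)$.*

*Proof.* For $L=2+\sqrt{\ln^+x}$, both $L$ and $\ln^+x/\ln L$ are $O(\Lambda(x))$. Combine Theorems 1 and 2, taking $x=n+\kappa$ for the first bound and $x=\kappa$ for the second. In the first case, $\ell(k)=O(\Lambda(n))$ is absorbed. ∎

This gives a necessary condition for slow runs. Unlike the gap condition in [7], it makes no assumption on the number of deletions per pass.

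**Corollary 1.** *There are constants $C_1,c_1>0$, depending only on $\xi$, with the following property. If DTA has $T\ge tn$ for some $t\ge C_1\Lambda(n)$, then some index satisfies*

$$
D\le F(b_i)\le(1+t^{-c_1t})D .
$$

*In particular, a quadratic run requires $D$ to be within relative distance $\exp(-\Omega(n\log n))$ of a radius at which strict complementarity fails.*

*Proof.* Theorem 3 gives $\Lambda(n+\kappa)=\Omega(t)$. For large $C_1$, this forces $\kappa\ge n$ and $\ln\kappa=\Omega(t\ln t)$. The numerator in (2) is at most $n$, so it must be nonzero for some $r\le2/\kappa$, or for every $r>0$ if $\kappa=\infty$. ∎

**Corollary 2.** *Let the pairs $(w_i,b_i)$ be i.i.d., and suppose that $b_i$ has density at most $\phi$ given $w_i$. For every deterministic $D$, DTA satisfies*

$$
\mathbb E\,T\le\mathbb E[k\,\ell(k)]+O\bigl(n\Lambda(\phi\,\mathbb EG)\bigr),\qquad G=\min\{D,b_{\max}-b_{\min}\}.
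$$

*If $\phi D=O(1)$, then $\mathbb E\,T=O(n)$.*

*Proof.* A random permutation does not change the law of the input, so $\mathbb EH=O(1)$ by Theorem 2. The first claim follows from Theorem 1 and Lemma 1(ii), with $L=2+\sqrt{\ln^+(\phi\,\mathbb EG)}$.

For the second claim, put $r=\lceil n^{2/3}\rceil$. Fewer than $r$ indices have $b_i-\tau^*>D/r$. Hence, if $k\ge2r$, some interval $[b_i,b_i+D/r]$ contains $r$ further values. This has probability at most

$$
n\binom nr\Bigl(\frac{\phi D}r\Bigr)^r\le n\Bigl(\frac{e\phi Dn}{r^2}\Bigr)^r=o(1/n).
$$

Thus $\mathbb E[k\ell(k)]=o(n)$. ∎

**Remark 1.** Theorem 1 uses only (3), the identity $\tau_t=\tau(S_t)$, and the monotonicity of $\tau_t$. Hence Theorem 3 also holds when Steps 1–3 are followed by Newton steps with variable fixing, $S_{t+1}=A_t$, as in [10].

## 5 Lower Bounds and Worst-Case Instances

We repeatedly use the fact that the variance of a hypergeometric random variable is at most its mean.

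### 5.1 Evenly Spread Data

The term $k\ell(k)$ in Theorem 3 is attained, with its constant, on ordinary inputs.

**Theorem 4.** *Fix $0<\gamma<1/2$. Suppose that $b\in[0,1]^n$, that $\gamma\le\tau^*\le1-\gamma$, and that every interval $I\subseteq[0,1]$ with $|I|\ge n^{-1/4}$ contains at least $\gamma n|I|$ of the $b_i$. Then $k=\Omega(n)$. In random order, DTA and NDTA make at least $\ell(n)-O(1)$ removal passes with probability $1-O(n^{-1/2})$.*

*Proof.* Let $n$ be large. At least $\gamma^2n/2$ indices have $b_i\ge\tau^*+\gamma/2$. Call them *large*. It follows that $k=\Omega(n)$ and $D\ge\gamma^3n/4>\xi$, so no reset occurs. Define

$$
\varepsilon_0=\frac{\gamma^3}{16\xi},\qquad \varepsilon_{j+1}=\frac{\gamma}{32\xi}\,2^{-j}\varepsilon_j^2 .
$$

Then $\ln(1/\varepsilon_j)=\Theta(2^j)$. The largest $j^*$ with $\varepsilon_{j^*}\ge2n^{-1/4}$ therefore satisfies $j^*=\ell(n)+O(1)$.

For $j\le j^*$, let $B_j$ be the block of positions in $(2^{-j-2}n,\,2^{-j-1}n]$, and put

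$$
N_j=\{i:\ \varepsilon_j/2\le\tau^*-b_i<\varepsilon_j\}.
$$

We have $|N_j|\ge\gamma n\varepsilon_j/2\ge\gamma n^{3/4}$ and $2^{j^*}=O(\log n)$. By Chebyshev's inequality, the following statements hold together with probability $1-O(n^{-1/2})$:

- at least $\gamma^2n/8$ large indices lie after position $n/2$;
- for every $j\le j^*$, the block $B_j$ contains at least $2^{-j-3}|N_j|$ members of $N_j$.

Call the forward scan pass $0$. We claim that $\tau^*-\tau\ge\varepsilon_j$ until pass $j$ has traversed $B_j$. For $j=0$, this follows from (1) and $w(S)\le\xi n$, because the large indices after position $n/2$ are still outside $S$.

Assume the claim for $j$. The members of $N_j$ in $B_j$ then survive passes $0,\dots,j$. They are not in $S^*$, so pass $j+1$ takes place. They remain active while this pass traverses the earlier block $B_{j+1}$. Up to that time, (1) and the monotonicity of $\tau$ give

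$$
\tau^*-\tau\ge\frac1{\xi n}\cdot2^{-j-3}\cdot\frac{\gamma n\varepsilon_j}2\cdot\frac{\varepsilon_j}2=\varepsilon_{j+1}.
$$

This proves the claim, and there are at least $j^*$ removal passes. ∎

**Corollary 3.** *Let $w_i=1$, let the $b_i$ be i.i.d. uniform on $[0,1]$, and let $D=dn$ for a fixed $d\in(0,1/2)$. Then DTA satisfies*

$$
\mathbb E\,T=\sqrt{2d}\;n\log_2\log_2n+O(n).
$$

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function is uniformly within $n^{-1/3}$ of the true one, except with probability at most $2\exp(-2n^{1/3})$. In that case, $F(\tau)/n=(1-\tau)^2/2+O(n^{-1/3})$ on $[0,1]$. Hence $k=\sqrt{2d}\,n+O(n^{2/3})$, and the hypotheses of Theorem 4 hold for a suitable $\gamma$. Every pass costs at least $k$, which gives the lower bound. Corollary 2, with $\phi=1$ and $G\le1$, gives the upper bound. ∎

After rescaling, Theorem 4 also applies to the uniform test problems of [7] with $c=0.6\sum_iw_ib_i$. The scaling on these problems is therefore not asymptotically linear, although the extra factor grows too slowly to be visible in the experiments.

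### 5.2 Layered Instances

One family supplies the remaining lower bounds in Table 1.

**Example 1.** Let $w_i=1$ and $D\in[1,1+\sigma]$. Choose positive integers $p,\mu$ with $p\mu\le n/4$, and set $k=n-p\mu$ and $q=\mu/(32n)$. Choose $\beta>0$ with

$$
\beta q^{p-1}\ge4\sigma/n. \tag{11}
$$

There are $k$ *top* indices of value $1/k$. For $j=1,\dots,p$, *layer* $j$ consists of $\mu$ indices of value $-\beta q^{j-1}$.

In this example, $\tau^*=(1-D)/k$ and $S^*$ is the set of top indices. By (11), the distance $\delta_j$ from layer $j$ to $\tau^*$ lies in $[\beta q^{j-1}/2,\ \beta q^{j-1}]$. Hence

$$
\delta_{j+1}\le\frac{\mu}{16n}\,\delta_j. \tag{12}
$$

**Lemma 2.** *Consider a run of DTA or NDTA on Example 1 in which no reset occurs. For each $j$, let $K_j$ be a subset of layer $j$. Call $j$ good if $K_j\subseteq S_1$ and $|K_j|\ge\mu/8$. The number of removal passes is at least the number of $j$ such that $j$ and $j+1$ are good and all of $K_{j+1}$ precedes all of $K_j$.*

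*Proof.* While $S$ contains at least $\mu/8$ indices of layer $j$, (1) and (12) give

$$
\tau^*-\tau\ge\frac{\mu\delta_j}{8n}>\delta_{j'}\qquad\text{for all }j'>j. \tag{13}
$$

So the time of the first removal from $K_j$ increases strictly along the good $j$. If $K_{j+1}$ precedes $K_j$, its first removal must occur in a later pass than that of $K_j$. ∎

**Theorem 5.** *Let $0<\sigma\le1$, possibly depending on $n$, and let $D$ be uniform on $[D_0,(1+\sigma)D_0]$. The supremum of $\mathbb E\,T$ over $w\in[1,\xi]^n$, $b\in\mathbb R^n$ and $D_0>0$ is as stated in Table 1. If $\Lambda(n/\sigma)=o(n)$, then the entry for DTA in the worst order is $(1+o(1))\,n\Lambda(n/\sigma)$.*

*Proof.* *Upper bounds.* All three methods have $T=O(n^2)$. For DTA, combine Theorems 1 and 2 with Lemma 1(i). In random order, the choice $L=2+\sqrt{\ln(1/\sigma)}$ gives $\mathbb E\,T\le n\ell(n)+O(n\Lambda(1/\sigma))$. In any order,

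$$
\mathbb E\,T\le n\ell(n)+n\,\frac{\ln(4n/\sigma)+1}{\ln L}+O(Ln).
$$

The choice $L=2+\Lambda(n/\sigma)/\ln\ln(n/\sigma)$ makes this $(1+o(1))\,n\Lambda(n/\sigma)$.

For the lower bounds, let $n$ be large. We use the elementary fact that, for each constant $C\ge1$ and all sufficiently large $x$,

$$
(Cp)^p\le x/32\qquad\text{whenever }1\le p\le\Lambda(x). \tag{14}
$$

Recall also that every removal pass costs at least $k$.

*DTA in the worst order.* Fix $0<\eta\le1/4$ and take

$$
\beta=\tfrac12,\qquad p=\lfloor\min\{\eta n,\Lambda(n/\sigma)\}\rfloor,\qquad\mu=\lfloor\eta n/p\rfloor .
$$

Then $q\ge\eta/(64p)$, so (14) implies (11). The range of $b$ is less than $1$, so no reset occurs. Scan layer $1$ first, then layers $p,p-1,\dots,2$, and then the top indices.

All of layer $1$ is accepted, since its values are equal. By (13), all other layers are accepted too. Lemma 2, with $K_j$ equal to layer $j$, gives $T\ge(1-\eta)n(p-2)$. This proves the stated order of growth. Letting $\eta\to0$ gives the leading constant.

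*DTA in random order.* Apply Theorem 4 with $w_i=1$, $b_i=i/n$, $D_0=n/8$ and $\gamma=1/4$. It gives $\mathbb E\,T=\Omega(n\ell(n))$.

For the other term, we may assume that $\sigma$ is below a small absolute constant. In Example 1, take

$$
\beta=\frac1{8n},\qquad p=\lfloor\min\{n/4000,\Lambda(1/\sigma)\}\rfloor,\qquad\mu=\lfloor n/(4p)\rfloor\ge1000 .
$$

Again (14) implies (11), and no reset occurs. At least $n/4$ top indices lie after position $n/2$, and each has $b_i-\tau^*\ge1/n$. By (1), $\tau^*-\tau\ge1/(4n)>\delta_1$ during the first half of the forward scan. Every index in that half is therefore accepted.

For even $j$, let $K_j$ be the part of layer $j$ in positions $(1,n/4]$. For odd $j$, let it be the part in positions $(n/4,n/2]$. Each $|K_j|$ is hypergeometric with mean at least $\mu/5\ge200$, so Chebyshev's inequality gives

$$
\Pr(|K_j|<\mu/8)\le\frac{64}{9\cdot200}<0.04. \tag{15}
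$$

Each odd $j<p$ is thus counted in Lemma 2 with probability at least $0.9$. Hence $\mathbb E\,T=\Omega(np)$.

*The methods without reset.* Take $\mu=1000$, $p=\lfloor n/4000\rfloor$, and $\beta$ large enough for (11). By (13), Michelot's method removes only one layer per pass, so it costs $\Omega(n^2)$.

Now run NDTA in random order. With probability at least $1/9$, the first index belongs to a layer $j_0\le p/2$. Condition on such a first index. It remains active throughout the forward scan, so (1) and (12) give

$$
\tau^*-\tau\ge\delta_{j_0}/n>\delta_{j_0+2}
$$

during that scan. Hence all layers $j\ge j_0+2$ are contained in $S_1$. Estimate (15) still holds for these layers under the conditioning, and Lemma 2 gives $\mathbb E\,T=\Omega(n^2)$. By averaging, some fixed order is at least as bad. ∎

### 5.3 Other Reset Rules

It remains to ask whether a better use of the same tests could handle every radius. Define a *threshold algorithm* to be a possibly randomized algorithm that knows $n$, $w$ and $D$, must output $S^*$, and learns about $b$ only through two kinds of queries:

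- a *threshold test*: is $b_i\le\tau(S)$, for a nonempty set $S$?
- a *reset test*: is $\rho_i\ge\tau(S)$, for a set $S$ with $|S|\ge2$?

The index $i$ and the set $S$ may depend arbitrarily on earlier answers, and all other computation is free. The class contains DTA, NDTA and Michelot's method. It also allows reshuffling, restarts from any set, and decreasing thresholds. Selection-based methods lie outside it, since they compare entries with one another.

**Theorem 6.** *For every threshold algorithm and all large $n$, there is an instance with unit weights and $D=1$ on which the probability of producing $S^*$ within $n^2/200$ queries is $e^{-\Omega(n)}$.*

*Proof.* Put $m=n-4$ and $M=8n$. Choose a permutation $\pi$ of $\{1,\dots,m\}$ and signs $\omega_1,\dots,\omega_m\in\{\pm1\}$ with $\omega_m=-1$. Set $b_{\pi(j)}=\omega_jM^{-j}$, and call $j$ the *rank* of $\pi(j)$. Give the four remaining indices, the *anchors*, the common value that makes $F(0)=1$. This value lies in $[1/5,1/4]$. We obtain $m!\,2^{m-1}$ instances, each with $\tau^*=0$.

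The range of $b$ is less than $1/2$. Hence $\rho_i<b_{\min}-1/2\le\tau(S)$ whenever $|S|\ge2$, and every reset test is answered *no*. By (1), the threshold test $(i,S)$ is answered *yes* exactly when

$$
b_i<0\qquad\text{and}\qquad|S|\,|b_i|\ge\sum_{i'\in S\triangle S^*}|b_{i'}| .
$$

By the choice of $M$, this is equivalent to the following three conditions together:

- $i=\pi(j)$ for some $j$ with $\omega_j=-1$;
- $S$ contains all the anchors;
- for every $j'<j$, the index $\pi(j')$ belongs to $S$ if and only if $\omega_{j'}=1$.

Indeed, a missing anchor or an error at a smaller rank contributes more than $n|b_i|$ to the sum. Without these, the sum is at most $2|b_i|$, while $|S|\ge4$.

Fix the algorithm's random choices. After it outputs a set $\hat S$, append the $n$ threshold tests $(i,\hat S)$. A run that succeeds within the stated budget then has at most $Q=\lfloor m^2/125\rfloor$ queries, and it receives a *yes* at rank $m$. Call a *yes* a *record* if its rank exceeds that of every earlier *yes*.

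We claim that the instance of such a run is determined by the times of its records, their ranks, and the values of $\pi$ at the other ranks. To see this, simulate the run while maintaining $\pi$ and $\omega$ up to the latest record rank.

- At a time that is not a record, the answer is *no* unless the query is a threshold test on one of the known ranks. In that case, the three conditions determine the answer from the known data.
- At a record of rank $j$, the query $(i,S)$ reveals $\pi(j)=i$ and $\omega_j=-1$. The third condition then reveals all signs at smaller ranks.

The last record has rank $m$, so the whole instance is recovered.

With $r$ records, there are at most $\binom Qr\binom mr\,m!/r!$ such descriptions. The fraction of instances solved within the budget is therefore at most

$$
2^{1-m}\sum_{r\ge1}\frac{(Qm)^r}{(r!)^3}\le2^{1-m}\exp\bigl(3(Qm)^{1/3}\bigr)\le2^{1-m}e^{3m/5}=e^{-\Omega(n)} .
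$$

Averaging over the random choices gives the required instance. ∎

## 6 Conclusions and Future Work

The reset is rarely triggered on standard test data, yet it determines how the dynamic-threshold method behaves on arbitrary data. With it, quadratic runs are confined to a super-exponentially small fraction of radii. A perturbation of fixed relative size and one shuffle give expected time $O(n\log\log n)$, and evenly spread data already attain this bound. Without the reset, the cost can stay quadratic over a whole interval of radii, even after shuffling. No other use of the same tests removes the quadratic worst case.

Our bounds are sharp for bounded weight ratio and in exact arithmetic. We have not determined their optimal dependence on $\xi$. It would also be useful to extend the forward scan, and the supermartingale of Theorem 2, to two-sided bounds or to several equality constraints.
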